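# A Converse Weierstrass Theorem for Weak Efficient Solutions of Nonconvex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when a vector optimization problem on a metric space keeps a weak efficient solution under all uniformly small continuous perturbations along a fixed interior direction of the ordering cone. No convexity, coercivity or semicontinuity is assumed. We require the objective to be locally bounded on its colevel sets, and either the cone to be polyhedral or the sections of the image to be totally bounded. Then solutions persist if and only if some Gerstewitz scalarization of the objective has compact sublevel sets in a range of heights above its infimum. The infimal size of such a perturbation removing all solutions equals the supremum of the lengths of these ranges. Neither assumption can be omitted from this formula. For coercive problems with finitely many, suitably bounded criteria, we also characterize persistence under all bounded continuous vector perturbations by a condition on sums of jumps. In the dual of a separable Banach space, and for objectives that are uniformly continuous on bounded sets, this condition says that some linear scalarization is sequentially weak* lower semicontinuous.

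**Keywords** Vector optimization · Weak efficient solution · Weierstrass theorem · Stability of existence · Colevel set · Nonlinear scalarization

**Mathematics Subject Classification** 49J27 · 49J45 · 90C26 · 90C29 · 90C31

## 1 Introduction

This paper asks which hypotheses a Weierstrass theorem for weak efficient solutions really needs. We consider nonconvex vector optimization problems ordered by a solid convex cone, and we look for conditions that are both necessary and sufficient for solutions to exist and to survive perturbations of the objective.

For convex problems, nonemptiness and compactness of the solution set have been characterized by asymptotic tools (see [1–3]). For finite dimensional problems with Lipschitz data, there are characterizations of existence through conditions of Palais–Smale type (see [4, 5]). Gutiérrez and López [6] treated nonconvex problems in normed spaces with discontinuous objectives. They applied the direct method to a realization of the Gerstewitz function [7] whose sublevel sets are colevel sets of the objective $F$. Following [8], they also regularized $F$ by adding terms $gq$, where $g$ is a scalar function and $q$ is an interior point of the cone. Minimizers of general Gerstewitz functions are studied in [9], the approach of [6] is extended to set optimization in [10], and sufficient conditions for persistence under linear perturbations are given in [11].

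These results do not tell whether anything is lost by scalarizing. Every weak efficient solution minimizes a Gerstewitz function built from that solution, but this is of no help in proving existence. A vector problem has many solutions, and different ones may survive different perturbations. So it is not clear that a single scalarization can account for all of them.

Our main objective is to prove that it can. Let $\operatorname{rad}(F)$ be the infimal size of a continuous $g\ge 0$ such that $F+gq$ has no weak efficient solution. Let $\operatorname{dep}(h)$ be the length of the range of heights, starting at $\inf h$, in which a scalar function $h$ has compact sublevel sets. Theorem 4.1 states that
$$\operatorname{rad}(F)=\sup\{\operatorname{dep}(\Psi\circ F):\Psi\text{ is a Gerstewitz function}\}.$$
The decision space is any metric space. We assume that $F$ is locally bounded on its colevel sets, and that the cone is polyhedral or the sections of the image are totally bounded. In particular, the formula holds for every Pareto problem with locally bounded criteria. In this class, existence is stable exactly when the scalar Weierstrass theorem applies to some Gerstewitz scalarization near its infimum. The two realizations used in [6] do not suffice, and neither do all convex and concave ones together.

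We then allow arbitrary bounded continuous vector perturbations, for problems with finitely many criteria whose colevel sets lie in compact sets on which $F$ is bounded. Solutions always exist if and only if no sum of jumps of $F$, taken at distinct points, is strictly negative (Theorem 5.1).

Converse results are known for scalar problems. Attainment on compact sets is characterized in [12], solvability under linear perturbations forces weak compactness of sublevel sets (see [13] and the references therein), and solvability under lower order perturbations forces quasiconvexity of variational integrals [14]. Our formula is a radius theorem in the spirit of [15]. The scalarization is obtained as an infimum of costs of paths, an idea due to Rockafellar [16] and Afriat [17] that has been used for equilibrium problems in [18]. Bounding all partial costs of a path is the device of energy games [19]. The main work is to turn such paths into one continuous perturbation that destroys the whole solution set, with no loss in its size.

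Section 2 fixes the setting and proves the easy inequality. Section 3 contains the constructions needed for the converse. In Section 4, we prove the formula and examine its assumptions. Section 5 deals with vector perturbations, and Section 6 collects conclusions and open questions.

## 2 Preliminaries

In what follows, $(X,d)$ is a metric space, $Y$ is a Hausdorff real locally convex space, $P\ne Y$ is a closed convex cone, and $q\in\operatorname{int}P$ is fixed. We write $y\le y'$ if $y'-y\in P$, and $y\prec y'$ if $y'-y\in\operatorname{int}P$. As in [6], we put $\overline Y:=Y\cup\{+\infty_P\}$, where $y\prec+\infty_P$ and $y+(+\infty_P)=+\infty_P$ for all $y\in Y$. We study the problem
$$\min\nolimits_P\{F(x):x\in X\},\tag{$\mathcal P$}$$
where $F:X\to\overline Y$ and $\operatorname{dom}F:=F^{-1}(Y)\neq\emptyset$. A point $z$ *dominates* $x$ if $F(z)\prec F(x)$. The undominated points are the weak efficient solutions, and they form the set $\mathrm{WE}(F,X)$. The level and colevel sets at $y\in Y$ are
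$$\operatorname{lev}_yF:=\{x:F(x)\le y\}\ \subset\ \operatorname{colev}_yF:=\{x:y\not\prec F(x)\}.$$

Let $P^+(q)$ be the set of $\xi\in Y^*$ that are nonnegative on $P$ and satisfy $\xi(q)=1$. Define
$$\varphi(y):=\inf\{t:y\le tq\}=\max_{\xi\in P^+(q)}\xi(y),\qquad\psi(y):=-\varphi(-y).$$
The function $\varphi$ is finite, continuous and sublinear. Moreover, $\varphi(y+tq)=\varphi(y)+t$, $\{\varphi\le0\}=-P$ and $\{\varphi<0\}=-\operatorname{int}P$ (see [20]). Hence $\|y\|_q:=\max\{\varphi(y),\varphi(-y)\}$ is a continuous seminorm. In Sections 2–4, boundedness and total boundedness in $Y$ refer to this seminorm. Both are implied by the corresponding properties for the topology of $Y$.

If $D$ is closed, $\emptyset\ne D\ne Y$ and $D-P=D$, its *Gerstewitz function* is
$$\Psi_D(y):=\inf\{t\in\mathbb R:y\in tq+D\}.$$
It is finite on $Y$ because $q\in\operatorname{int}P$, and we set $\Psi_D(+\infty_P):=+\infty$. We denote the family of these functions by $\mathcal G$. The sublevel sets of $\Psi_D\circ F$ are the sets $F^{-1}(rq+D)$. The choices $D=-P$ and $D=Y\setminus\operatorname{int}P$ give $\varphi$ and $\psi$, and thus the level and colevel sets at $rq$. The following description of $\mathcal G$ is known (see [20, 21]).

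**Proposition 2.1** *A function $\Psi:Y\to\mathbb R$ belongs to $\mathcal G$ if and only if*
$$\Psi(y)-\Psi(y')\le\varphi(y-y'),\quad\forall y,y'\in Y.\tag{1}$$

*Proof* Each $\Psi_D$ is increasing and satisfies $\Psi_D(y+tq)=\Psi_D(y)+t$. Since $y\le y'+\varphi(y-y')q$, this gives (1). Conversely, (1) implies these two properties and continuity. Hence $\Psi=\Psi_D$ for $D=\{\Psi\le0\}$. □

By (1), $y\prec y'$ implies $\Psi(y)<\Psi(y')$, so minimizers of $\Psi\circ F$ are weak efficient. Also $\Psi\ge\Psi(0)+\psi$, so each sublevel set of $\Psi\circ F$ lies in a colevel set of $F$.

**Definition 2.1** (a) The *radius of solvability* of $F$ is
$$\operatorname{rad}(F):=\inf\{\varepsilon>0:\mathrm{WE}(F+gq,X)=\emptyset\text{ for some continuous }g:X\to[0,\varepsilon]\},$$
where $\inf\emptyset=+\infty$.

(b) Let $h:X\to\mathbb R\cup\{+\infty\}$ be proper. If $h$ is bounded below, its *depth* $\operatorname{dep}(h)$ is the supremum of all $\delta\ge0$ such that $\{h\le\inf h+r\}$ is compact whenever $0\le r<\delta$. Otherwise, $\operatorname{dep}(h):=0$.

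The direct method gives one inequality between these quantities.

**Proposition 2.2** *Let $\Psi\in\mathcal G$ and $0<\varepsilon<\operatorname{dep}(\Psi\circ F)$. Then $\mathrm{WE}(F+gq,X)\neq\emptyset$ for every lower semicontinuous (lsc) function $g:X\to[0,\varepsilon]$. In particular, $\operatorname{rad}(F)\ge\operatorname{dep}(\Psi\circ F)$.*

*Proof* Put $h:=\Psi\circ F$. The set $K:=\{h\le\inf h+\varepsilon\}$ is nonempty and compact, and $h$ is lsc on it. So $h+g$ attains a minimum on $K$, which is at most $\inf h+\varepsilon$ and is therefore global. It remains to note that $h+g=\Psi\circ(F+gq)$. □

The converse will be proved under the following condition.

**Assumption (B):**
*(i) For each $y\in Y$, every point of $X$ has a neighborhood $U$ such that $F(U\cap\operatorname{colev}_yF)$ is bounded.*
*(ii) $P$ is polyhedral, or every section $F(X)\cap(y-P)$, $y\in Y$, is totally bounded.*

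For $Y=\mathbb R^m$, the second alternative in (ii) holds whenever the sections are bounded. We use (ii) only through the next lemma.

**Lemma 2.1** *Assume* (B)-(ii) *and let $A:=F(\operatorname{dom}F)$.*

(a) *Bounded subsets of $A$ are totally bounded.*

(b) *Let $\eta>0$. Every sequence in $A$ on which $\varphi$ is bounded above has a subsequence $(y_n)$ with $\sum_n\max\{\varphi(y_{n+1}-y_n),0\}\le\eta$.*

*Proof* The sets in (a) and the sequences in (b) lie in a section, so both claims are clear if sections are totally bounded. If $P$ is polyhedral, then $\varphi=\max_i\xi_i$ and $\|\cdot\|_q=\max_i|\xi_i|$ for finitely many functionals $\xi_i$. This gives (a). For (b), take a subsequence along which each $\xi_i$ either converges fast enough or decreases to $-\infty$. □

## 3 Paths and ladders for vector valued functions

In this section, $F:X\to Y$ is finite-valued and locally bounded, and (B)-(ii) holds. We measure how well $x$ can be dominated from points near $s$ by the *cost*
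$$c(x,s):=\liminf_{z\to s}\varphi(F(z)-F(x))\in\mathbb R,$$
where $z=s$ is allowed.

**Lemma 3.1** *For all $x,z,s\in X$, the following hold.*

(a) $c(x,s)\le\varphi(F(s)-F(x))$.

(b) $c(x,s)\le\varphi(F(z)-F(x))+c(z,s)$.

(c) $\limsup_{z\to s}c(z,s)\le0$.

*Proof* Part (a) is immediate, and (b) follows from the subadditivity of $\varphi$. For (c), suppose that $z_n\to s$ and $c(z_n,s)\ge\theta>0$ for all $n$. By local boundedness and Lemma 2.1(a), we may assume that $\|F(z_n)-F(z_1)\|_q\le\theta/2$ for all $n$. Then $c(z_1,s)\le\theta/2$, a contradiction. □

A *path* is a finite or infinite sequence $x_0,x_1,\dots$ in $X$. Its *partial costs* are the numbers $C_n:=\sum_{i<n}c(x_i,x_{i+1})$, with $C_0=0$. The cost $C(\pi)$ of a finite path $\pi$ is its last partial cost. An infinite path is *divergent* if it has no convergent subsequence.

The first step produces paths from the absence of good scalarizations.

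**Lemma 3.2** *Let $\delta,\eta>0$ and suppose that $\operatorname{dep}(\Psi\circ F)<\delta$ for all $\Psi\in\mathcal G$. Then every $x_0\in X$ starts a path whose partial costs are less than $\delta+\eta$, and which is either divergent, or finite with cost less than $-\eta$.*

*Proof* Call a finite path from $x_0$ *admissible* if all its partial costs are less than $\delta$. We may assume that every admissible path has cost at least $-\eta$. Let $R$ be the set of their endpoints, and define
$$\Psi(y):=\inf\{C(\pi)+\varphi(y-F(x)):\pi\text{ is admissible and ends at }x\}.$$
Appending $z$ to a path and using Lemma 3.1(a), we see that
$$\Psi(F(z))<r\le\delta\ \Longrightarrow\ \text{some admissible path of cost less than }r\text{ ends at }z.\tag{2}$$
Thus $\Psi\circ F\ge-\eta$, while the trivial path gives $\Psi(F(x_0))\le0$. So $\Psi$ is an infimum of functions satisfying (1) and is finite at one point. Hence $\Psi\in\mathcal G$.

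For $r<\delta$, the set $\{\Psi\circ F\le r\}$ lies in $R$ by (2). It is also closed. Indeed, let $(z_n)$ be a sequence in it with limit $s$, and let $r<r'<\delta$. By (2) and Lemma 3.1(c), for large $n$ there is an admissible path through $z_n$ to $s$ of cost less than $r'$. Hence $\Psi(F(s))<r'$. If $R$ were relatively compact, we would now have $\operatorname{dep}(\Psi\circ F)\ge\delta$. Therefore $R$ is not relatively compact.

Call $\varphi(F(x))$ the *height* of $x$, and let $R_k$ be the set of points of $R$ of height at most $k$.

*Case 1: some $R_k$ is not relatively compact.* Take a sequence $(z_n)\subset R_k$ without convergent subsequences. By Lemma 2.1(b), we may assume that the positive parts of the numbers $\varphi(F(z_{n+1})-F(z_n))$ add up to at most $\eta$. An admissible path to $z_1$, followed by $z_2,z_3,\dots$, has the required properties.

*Case 2: every $R_k$ is relatively compact.* Then the height is unbounded above on $R$. Suppose that an admissible path reaches $x\in R_k$ with partial cost $t\ge-\eta$ and moves next to $s$. Then $s$ is a limit of points $z$ with $t+\varphi(F(z)-F(x))<\delta$, and these points belong to $R_{k+\delta+\eta}$. The function $F$ is bounded on the closure of this set, which is compact. So we can choose $\varphi(F(x_0))\le k_1<k_2<\cdots$, tending to $+\infty$, such that no admissible path moves in one step from height at most $k_j$ to height above $k_{j+1}$.

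Let $\pi_n$ be an admissible path ending at height above $k_n$. For $j\le n$, let $p_{j,n}$ be its last point of height at most $k_j$, and let $t_{j,n}\in[-\eta,\delta)$ be the partial cost there. For $j\ge2$, all heights along $\pi_n$ from $p_{j,n}$ onwards exceed $k_{j-1}$. Each set $F(R_{k_j})$ is totally bounded. Hence a diagonal argument gives $n_1<n_2<\cdots$ with
$$\|F(p_{j,n_{j+1}})-F(p_{j,n_j})\|_q+|t_{j,n_{j+1}}-t_{j,n_j}|\le2^{-j}\eta.$$
Follow $\pi_{n_1}$ up to $p_{1,n_1}$. Then, for $j=1,2,\dots$, move to $p_{j,n_{j+1}}$ and follow $\pi_{n_{j+1}}$ up to $p_{j+1,n_{j+1}}$. At the $j$th switch, the excess of the new partial cost over that of the path being followed grows by at most $2^{-j}\eta$. So all partial costs are less than $\delta+\eta$. The heights tend to $+\infty$, and local boundedness shows that the path is divergent. □

We next turn paths into the skeleton of a perturbation. For $t:X\to[0,+\infty]$, put $\operatorname{dom}t:=\{t<+\infty\}$ and
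$$\hat t(x):=\inf_{s\in X}\{c(x,s)+t(s)\}.$$
By Lemma 3.1(b),
$$\hat t(x)\le\varphi(F(z)-F(x))+\hat t(z),\quad\forall x,z\in X.\tag{3}$$

**Definition 3.1** Let $\beta>0$. A function $t:X\to[0,+\infty]$ is a *$\beta$-ladder* if every point of $X$ has a neighborhood meeting $\operatorname{dom}t$ in a finite set, and
$$\hat t(s)<t(s)\le\beta,\quad\forall s\in\operatorname{dom}t.$$

One should think of $t(s)$ as the value of a perturbation $g$ at $s$. The strict inequality says that, for $F+gq$, each point of $\operatorname{dom}t$ is dominated from near some point of $\operatorname{dom}t$. The minimum of finitely many $\beta$-ladders is a $\beta$-ladder.

**Lemma 3.3** *Suppose that $\operatorname{dep}(\Psi\circ F)<\delta<\beta$ for all $\Psi\in\mathcal G$. Then every $x_0\in X$ lies in the domain of a $\beta$-ladder.*

*Proof* Put $\eta:=(\beta-\delta)/4$. Follow a path from $x_0$ given by Lemma 3.2. If its partial cost falls below $-\eta$, stop at the first such point and start again from there in the same way. This produces an infinite path $(x_i)$. Its partial costs satisfy
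$$C_j-C_i<\delta+2\eta,\quad\forall i\le j.$$
Indeed, a segment within one piece costs less than $\delta+2\eta$. A nonempty final segment of a stopped piece has negative cost, and an initial segment of any piece costs less than $\delta+\eta$.

If $(x_i)$ is divergent, put $\theta_i:=2^{-i-1}\eta$.

Otherwise there are infinitely many pieces, so $C_i\to-\infty$. The numbers $u_i:=\sup_{j\ge i}(C_j-C_i)$ lie in $[0,\delta+2\eta]$ and satisfy $c(x_i,x_{i+1})\le u_i-u_{i+1}$. Along a convergent subsequence of $(x_i)$, the pairs $(F(x_i),u_i)$ form a totally bounded set. So there are $k<l$ with
$$\|F(x_k)-F(x_l)\|_q+|u_k-u_l|\le\eta,\qquad C_l-C_k<-\eta.$$
The loop $x_k,\dots,x_l,x_k$ has negative cost, and its closing step satisfies $c(x_l,x_k)\le u_l-u_k+\eta$. Replace the path after $x_k$ by endless repetition of this loop. Put $\theta_i:=\theta>0$ for all $i$, where $(l+1)\theta$ is smaller than both $\eta$ and the absolute value of the cost of the loop. Once complete loops are removed from a segment of the new path, at most $l$ steps remain, and at most one of them is the closing step. By telescoping, they cost at most $\delta+3\eta$.

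In both cases, the numbers
$$\tau_i:=\sup_{j\ge i}\ \sum_{i\le n<j}\big(c(x_n,x_{n+1})+\theta_n\big)$$
therefore lie in $[0,\beta]$, and $c(x_i,x_{i+1})+\tau_{i+1}<\tau_i$. The path is divergent or eventually periodic. So its range is locally finite in $X$, and $\{\tau_i:x_i=s\}$ is finite for each $s$. Hence $t(s):=\min\{\tau_i:x_i=s\}$, with $\min\emptyset=+\infty$, is a $\beta$-ladder. □

An infinite union of locally finite sets need not be locally finite. The next lemma shows that the ladders can nevertheless be merged, at an arbitrarily small cost.

**Lemma 3.4** *Suppose that $\varphi\circ F$ is bounded below and that every point lies in the domain of a $\beta$-ladder. Then, for each $\gamma>\beta$, there is a $\gamma$-ladder $t$ with $\hat t\le\gamma$ on $X$.*

*Proof* Put $\eta:=\gamma-\beta$, $\eta_k:=(1-2^{-k})\eta$ and
$$e(x):=\inf\{\hat u(x):u\text{ is a }\beta\text{-ladder}\}.$$
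Then $\inf(\varphi\circ F)-\varphi(F(x))\le e(x)\le\beta$, and $e$ satisfies (3).

Let $K_0:=\emptyset$ and $K_k:=\{x:\|F(x)\|_q\le k\}$ for $k\ge1$. The interiors $V_k$ of these sets increase and cover $X$. Each $F(K_k)$ is totally bounded. Choose nearly optimal ladders at finitely many points whose images form a fine net of $F(K_k)$, and take their minimum. By (3), we obtain $\beta$-ladders $u_k$ with
$$\hat u_k\le e+2^{-k}\eta\quad\text{on }K_k.$$
Define $t_0:\equiv+\infty$ and
$$t_{k+1}:=\begin{cases}t_k&\text{on }V_k,\\ \min\{t_k,\,u_{k+1}+\eta_k\}&\text{on }X\setminus V_k.\end{cases}$$
We prove by induction that $t_k$ is a $\gamma$-ladder and that $\hat t_k\le e+\eta_k$ on $K_k$. This is trivial for $k=0$. Assuming it for $k$, we claim that
$$\hat t_{k+1}\le\min\{\hat t_k,\ \hat u_{k+1}+\eta_k\}\quad\text{on }X.\tag{4}$$
Clearly $\hat t_{k+1}\le\hat t_k$. So it suffices to show that $\hat t_{k+1}(x)\le c(x,s)+u_{k+1}(s)+\eta_k$ for all $x\in X$ and $s\in\operatorname{dom}u_{k+1}$. This holds by definition if $s\notin V_k$. If $s\in V_k$, then (3) and the induction hypothesis give, for every $z\in V_k$,
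$$\hat t_k(x)\le\varphi(F(z)-F(x))+e(z)+\eta_k\le\varphi(F(z)-F(x))+c(z,s)+u_{k+1}(s)+\eta_k.$$
Taking the lower limit as $z\to s$ and using Lemma 3.1(c), we obtain (4).

At a point $s$ of its domain, $t_{k+1}$ equals $t_k(s)$ or $u_{k+1}(s)+\eta_k$. In either case, (4) gives $\hat t_{k+1}(s)<t_{k+1}(s)\le\gamma$. It also gives $\hat t_{k+1}\le e+\eta_{k+1}$ on $K_{k+1}$, which completes the induction.

The function $t:=\inf_kt_k$ coincides with $t_k$ on the open set $V_k$, and $\hat t\le\hat t_k$ for all $k$. Hence $t$ is a $\gamma$-ladder and $\hat t\le e+\eta\le\gamma$. □

Finally, we extend a ladder to a continuous function.

**Lemma 3.5** *Let $t$ be a $\gamma$-ladder with $\hat t\le\gamma$ on $X$, and let $\varepsilon>\gamma$. Then $\mathrm{WE}(F+gq,X)=\emptyset$ for some continuous $g:X\to[0,\varepsilon]$.*

*Proof* The set $S:=\operatorname{dom}t$ is closed and discrete in a metric space. So there is a locally finite family of disjoint open balls $B_s$ with centers $s\in S$ and radii $r_s$. By Lemma 3.1(c), we may assume that $c(\cdot,s)\le1$ on $B_s$. Moreover, the nondecreasing function
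$$\omega_s(r):=\sup\{\max\{c(z,s),0\}:z\in B_s,\ d(z,s)\le r\}$$
tends to $0$ as $r\downarrow0$. Put $m_s(0):=0$ and
$$m_s(r):=\frac1r\int_r^{2r}\omega_s(\rho)\,d\rho+\frac{\varepsilon r}{r_s},\quad r>0.$$
Then $m_s$ is continuous, $m_s(r)>\omega_s(r)$ for $r>0$, and $m_s(r)\ge\varepsilon$ for $r\ge r_s$. Therefore
$$g(x):=\min\Big\{\varepsilon,\ \inf_{s\in S}\big[t(s)+m_s(d(x,s))\big]\Big\}$$
is continuous and agrees with $t$ on $S$.

We have $g>\hat t$ on $X$. This is clear on $S$ and wherever $g=\varepsilon$. Any other point $x$ lies in some $B_s\setminus\{s\}$ and satisfies $g(x)=t(s)+m_s(d(x,s))>t(s)+c(x,s)$.

Thus, for each $x\in X$, there is $s\in S$ with $c(x,s)+g(s)<g(x)$. As $g$ is continuous, some $z$ near $s$ satisfies $\varphi(F(z)-F(x))+g(z)<g(x)$. This means that $F(z)+g(z)q\prec F(x)+g(x)q$. □

## 4 A converse Weierstrass theorem

We return to extended valued objectives and state the main result.

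**Theorem 4.1** *If $F:X\to\overline Y$ satisfies assumption* (B), *then*
$$\operatorname{rad}(F)=\sup_{\Psi\in\mathcal G}\operatorname{dep}(\Psi\circ F).\tag{5}$$

*Proof* By Proposition 2.2, it suffices to prove that $\operatorname{rad}(F)\le\varepsilon$ whenever
$$\sup_{\Psi\in\mathcal G}\operatorname{dep}(\Psi\circ F)<\delta<\beta<\gamma<\varepsilon<+\infty.$$
If $\varphi\circ F$ is unbounded below, every point is dominated and $\operatorname{rad}(F)=0$. So assume that it is bounded below.

Fix $x_0\in\operatorname{dom}F$ and put $b:=F(x_0)+(\varepsilon+1)q$ and $L:=\operatorname{colev}_bF$. Let $\tilde F$ be equal to $F$ on $L$ and to $b$ elsewhere. Then $\tilde F$ satisfies the standing hypotheses of Section 3, and $\varphi\circ\tilde F$ is bounded below.

For $\Psi\in\mathcal G$, the functions $\Psi\circ F$ and $\Psi\circ\tilde F$ agree on $L$, which contains $x_0$. Outside $L$, both are at least $\Psi(F(x_0))+\varepsilon+1$. So they have the same infimum, and the same sublevel sets up to $\varepsilon$ above it. Hence $\operatorname{dep}(\Psi\circ\tilde F)<\delta$. Lemmas 3.3–3.5 give a continuous $g:X\to[0,\varepsilon]$ with $\mathrm{WE}(\tilde F+gq,X)=\emptyset$.

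For both $F+gq$ and $\tilde F+gq$, the point $x_0$ dominates every point outside $L$. By transitivity, each point of $L$ is dominated for $\tilde F+gq$ by a point of $L$, and there the two objectives agree. Hence $\mathrm{WE}(F+gq,X)=\emptyset$. □

**Corollary 4.1** *Under assumption* (B), *the following assertions are equivalent.*

(a) *There is $\varepsilon>0$ such that $\mathrm{WE}(F+gq,X)\ne\emptyset$ for all continuous $g:X\to[0,\varepsilon]$.*

(b) *There is $\varepsilon>0$ such that $\mathrm{WE}(F+gq,X)\ne\emptyset$ for all lsc $g:X\to[0,\varepsilon]$.*

(c) *There are $r_0>0$ and a closed set $D\ne Y$ with $D-P=D$ such that $F^{-1}(D)\ne\emptyset$ and $F^{-1}(rq+D)$ is compact for all $r\le r_0$.*

*Proof* If (a) holds, Theorem 4.1 gives $\Psi$ with $\operatorname{dep}(\Psi\circ F)>0$. Then $\Psi\circ F$ attains its infimum, and $D:=\{\Psi\le\min(\Psi\circ F)\}$ satisfies (c). If (c) holds, compactness shows that $\Psi_D\circ F$ has a finite infimum, which is at most $0$. So its depth is at least $r_0$, and Proposition 2.2 gives (b). Clearly, (b) implies (a). □

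When the level sets are closed, the translates of $\varphi$ are enough, and the radius can be read off from $F$.

**Corollary 4.2** *If assumption* (B) *holds and all level sets of $F$ are closed, then, with $\sup\emptyset=0$,*
$$\operatorname{rad}(F)=\sup\{r\ge0:\operatorname{lev}_{F(x)+rq}F\text{ is compact for some }x\in\operatorname{dom}F\}.$$

*Proof* If $\operatorname{lev}_{F(x)+rq}F$ is compact, the lsc function $\varphi(F(\cdot)-F(x))$ has depth at least $r$. Conversely, let $0\le r<\operatorname{dep}(\Psi\circ F)$ and let $x$ minimize $\Psi\circ F$. Then $\operatorname{lev}_{F(x)+rq}F$ is a closed subset of the compact set $\{\Psi\circ F\le\Psi(F(x))+r\}$. Now apply (5). □

*Remark 4.1* (a) Let $X=Z^*$, where $Z$ is a separable Banach space, and let $\sigma$ be the weak* topology. This covers separable reflexive spaces with the weak topology. For a dense sequence $(\zeta_n)$ in $Z$, put
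$$d(x,x'):=\sum_n2^{-n}\min\{1,|\langle x-x',\zeta_n\rangle|\}.\tag{6}$$
The topology of $d$ is coarser than $\sigma$ and agrees with it on closed balls, which are compact. Suppose that $Y=\mathbb R^m$, that $F$ is zero-coercive in the sense of [6] (its colevel sets are norm bounded), and that $F$ is bounded on each colevel set. Then (B) holds on $(X,d)$. Since the proof of Proposition 2.2 is valid for $\sigma$, formula (5) also holds with continuity and compactness understood for $\sigma$.

(b) In this setting, the coercive existence result [6, Theorem 5.2] corresponds to $\operatorname{dep}(\psi\circ F)=+\infty$. The noncoercive result [6, Theorem 5.3] is of a different nature. It covers objectives such as the sine function on $\mathbb R$, which have solutions but radius zero.

The next example shows that general Gerstewitz functions are needed even for polynomial objectives.

*Example 4.1* Let $X$ be the closed unit ball of $\ell^2$ with the weak topology, $P=\mathbb R^2_+$ and $q=(1,1)$. Put
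$$Q(x):=\sum_n(-1)^nx_n^2,\qquad F:=(Q,-Q^3).$$
For $D:=\{y:y_2\le-y_1^3\}$ we have $\Psi_D\circ F\equiv0$, so $\operatorname{rad}(F)=+\infty$.

Suppose that $\operatorname{dep}(\Psi\circ F)>0$. The minimizers of $\Psi\circ F$ form a weakly closed set $Q^{-1}(M)$, where $M\subset[-1,1]$ is nonempty and closed. Let $s\in M$ and $|s'|+|s-s'|\le1$. For suitable parities of $i$ and $n$, the points $\sqrt{|s'|}\,e_i+\sqrt{|s-s'|}\,e_n$ lie in $Q^{-1}(s)$ and converge weakly to a point of $Q^{-1}(s')$. Hence $M$ contains $[(s-1)/2,(s+1)/2]$, and iteration gives $M=[-1,1]$.

So $\Psi$ is constant on the arc $\{(s,-s^3):|s|\le1\}$. The midpoint of $(-1,1)$ and $(0,0)$ is strictly greater than a point of this arc, so $\Psi$ is not convex. By symmetry, it is not concave. In particular, every linear scalarization and every translate of $\varphi$ or $\psi$ gives depth zero.

We now show that neither part of assumption (B) can be omitted.

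*Example 4.2* Let $X=[0,1]\cup\{2,3,\dots\}$, $P=\mathbb R_+^2$, $q=(1,1)$ and $p_n:=(-n,n)$ for $n\ge2$. Put $F(n):=p_n$. On $[0,1]$, let $F$ take exactly the values $p_n$, each on a dense set. Then (B)-(ii) holds and (B)-(i) fails.

Let $g:X\to[0,1]$ be continuous. Since $\varphi(p_k-p_n)=|k-n|$, a point can be dominated for $F+gq$ only by points with the same value of $F$. If $\bar x$ minimizes $g$ on $[0,1]$ and $F(\bar x)=p_n$, then $\bar x$ or $n$ is weak efficient. Thus $\operatorname{rad}(F)\ge1$.

On the other hand, suppose that the set of minimizers of some $\Psi\circ F$ is nonempty and closed. It contains some $F^{-1}(p_n)$, hence $[0,1]$, and hence all of $X$. As $X$ is not compact, all depths are zero.

Part (ii) marks an exact difference between polyhedral and non polyhedral cones.

**Theorem 4.2** *Let $Y=\mathbb R^m$. Formula* (5) *holds for all metric spaces $X$ and all locally bounded $F:X\to Y$ if and only if $P$ is polyhedral.*

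*Proof* Sufficiency follows from Theorem 4.1. Suppose that $P$ is not polyhedral, so that $P^+(q)$ is not a polytope. By a theorem of Klee [22], a compact convex set is a polytope if all its planar projections are polygons. So some linear image $B\subset\mathbb R^2$ of $P^+(q)$ has infinitely many extreme points. Since $\xi(q)=1$ on $P^+(q)$, each affine function $a$ on $\mathbb R^2$ determines a vector $y_a\in Y$, depending linearly on $a$, such that $\varphi(y_a)=\max_Ba$.

The extreme points of $B$ accumulate from one side at some boundary point. Choose affine coordinates $(s,w)$ with origin at that point, so that the tangent ray on that side is the positive $s$-axis and $B\subset\{w\ge0\}$. The lower boundary of $B$ is then the graph of a convex function $f$ with $f(0)=f'_+(0)=0$ and $f(s)>0$ for $s>0$.

Take $s_n\downarrow0$ and put $\theta_n:=f'_+(s_n)$ and $\alpha_n:=\theta_ns_n-f(s_n)$. Then $0<\theta_n\to0$ and $0<\alpha_n\le\theta_ns_n$. The functions
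$$a_n(s,w):=1+(w-\theta_ns)/\alpha_n$$
are nonnegative on $B$, equal $1$ at the origin, and vanish at $b_n:=(s_n,f(s_n))$. Note that $b_n\to0$.

Every nonzero point of $B$ has $w>0$ or $s<0$. By compactness, for each neighborhood $U$ of the origin there is $\kappa>0$ such that $w/\theta_n-s\ge\kappa$ on $B\setminus U$ for all large $n$. Thus $a_n\ge\kappa/s_n\to+\infty$ on $B\setminus U$. For fixed $n$ and all large $k$, it follows that
$$\tfrac12\le\max_B(a_n-a_k)\le2,\qquad\max_B(a_k-a_n)\ge\tfrac12.$$
Here the first bound comes from evaluating at $b_k$, and the second from taking $U=\{a_n<2\}$. Passing to a subsequence, we may assume these inequalities for all $k>n$.

On the discrete space $X=\mathbb N$, put $F(n):=-y_{a_n}$. Then $\varphi(F(k)-F(n))\ge1/2$ for $k\ne n$. So, for bounded $g$, every $n$ with $g(n)\le\inf g+1/2$ is weak efficient for $F+gq$. Hence $\operatorname{rad}(F)=+\infty$. But (1) gives $\Psi(F(k))\le\Psi(F(n))+2$ for all $k>n$ and $\Psi\in\mathcal G$, so all depths are at most $2$. □

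## 5 Existence under vector valued perturbations

We now allow each criterion to be perturbed separately. In this section, boundedness in $\mathbb R^m$ has its usual meaning.

**Assumption (C):** *$Y=\mathbb R^m$, $F:X\to Y$, and each colevel set of $F$ is contained in a compact set on which $F$ is bounded.*

This holds, for instance, if $X$ is compact and $F$ is bounded. It implies (B), and it implies that $\psi\circ F$ is bounded below. It is inherited by $F+G$ for bounded $G$, because $\psi(F+G)\ge\psi(F)+\psi(G)$.

**Definition 5.1** A vector $j$ is a *jump* of $F$ at $x$ if $F(z_n)\to F(x)+j$ for some sequence $z_n\to x$. The set of these vectors is denoted by $J(x)$.

Closedness of all colevel sets, which is the lower semicontinuity notion of [6], forces every jump to lie in $P$. The condition that governs existence is much weaker, and it couples different points.

**Theorem 5.1** *Under assumption* (C), *the following assertions are equivalent.*

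(a) *$\mathrm{WE}(F+G,X)\ne\emptyset$ for every bounded continuous $G:X\to Y$.*

(b) *$j_1+\dots+j_k\notin-\operatorname{int}P$ whenever $x_1,\dots,x_k\in X$ are distinct and $j_i\in J(x_i)$.*

*Proof* (b) ⇒ (a). The functions $F$ and $F+G$ have the same jumps, so we may take $G=0$. Suppose that $\mathrm{WE}(F,X)=\emptyset$. Fix $x_0$ and a compact set $K\supset\operatorname{colev}_{F(x_0)}F$ on which $F$ is bounded. Since $x_0$ dominates every point outside $K$, we have $\mathrm{WE}(F,K)=\emptyset$.

By Proposition 2.2, all scalarizations of $F|_K$ have depth zero. Lemma 3.3 gives a ladder $t$ for $F|_K$ with nonempty domain, which is finite by compactness. Each $s$ in this domain has a successor $s'$ in it with $c(s,s')<t(s)-t(s')$. Following successors, we find distinct points $s_1,\dots,s_k$ such that $\sum_ic(s_i,s_{i+1})<0$, with indices taken modulo $k$. As $F|_K$ is bounded, there are jumps $j_i\in J(s_i)$ with
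$$c(s_i,s_{i+1})=\varphi\big(F(s_{i+1})+j_{i+1}-F(s_i)\big).$$
Subadditivity gives $\varphi(\sum_ij_i)<0$, contrary to (b).

(a) ⇒ (b). Suppose that $\sum_ij_i=-kp$ with $p\in\operatorname{int}P$. Then there are vectors $y_i$ with $y_{i+1}+j_{i+1}=y_i-p$ for all $i$ modulo $k$. Since the points $x_i$ are distinct, some bounded continuous $G_0$ makes $H:=F+G_0$ satisfy $H(x_i)=y_i$ for all $i$.

Let $\Psi\in\mathcal G$. Choose $i$ minimizing $\Psi(y_i)$, and choose $r$ with $\Psi(y_i-p)<r<\Psi(y_i)$. There is a sequence $z_n\to x_{i+1}$ with $H(z_n)\to y_i-p$. It lies eventually in $\{\Psi\circ H\le r\}$, whereas $x_{i+1}$ does not. So this set is not compact, and by (1),
$$\operatorname{dep}(\Psi\circ H)\le\Psi(y_1)-\inf(\Psi\circ H)\le\varphi(y_1)-\inf(\psi\circ H).$$
The bound is finite and does not depend on $\Psi$. By Theorem 4.1, $\mathrm{WE}(F+G_0+gq,X)=\emptyset$ for some bounded continuous $g$, contrary to (a). □

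Although the problem is nonconvex, condition (b) forces a linear scalarization to be almost lsc.

**Corollary 5.1** *Let $X$ be compact and let $F:X\to\mathbb R^m$ be bounded and satisfy the assertions of Theorem 5.1. Let $\Delta$ be the diameter of $F(X)$ for $\|\cdot\|_q$. Then there is $\xi\in P^+(q)$ such that*
$$\sum_{x\in X}\Big(\xi(F(x))-\liminf_{z\to x}\xi(F(z))\Big)\le m\Delta.$$
*In particular, $\xi\circ F$ is lsc at all points outside a countable set.*

*Proof* Each $J(x)$ is compact, and the term of the sum at $x$ equals $\max_{j\in J(x)}\xi(-j)\ge0$. Let $E\subset X$ be finite and let $v\in\sum_{x\in E}\operatorname{conv}J(x)$. By the Shapley–Folkman lemma (see [23]), $v=\sum_{x\in E}v_x$, where $v_x\in\operatorname{conv}J(x)$ for all $x$ and $v_x\in J(x)$ for all but at most $m$ points. Since $\|v_x\|_q\le\Delta$, condition (b) gives $\varphi(v)\ge-m\Delta$.

By the minimax theorem, some $\xi\in P^+(q)$ satisfies $\xi(v)\ge-m\Delta$ for all such $v$. This is the required inequality with the sum restricted to $E$. The sets of functionals satisfying it are compact and decrease as $E$ grows, so they have a common element. □

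*Example 5.1* The exceptional points cannot be avoided. Let $X=[0,1]$, $P=\mathbb R^2_+$, $F(0)=(4,-2)$, $F(1)=(-1,1)$ and $F=0$ elsewhere. The nonzero jumps are $j_1=(-4,2)$ at $0$ and $j_2=(1,-1)$ at $1$. As $j_1+j_2=(-3,1)$, condition (b) holds, and every continuous perturbation of $F$ has a weak efficient solution. But $j_1+3j_2=(-1,-1)$, so $\xi\circ F$ is not lsc for any $\xi\in P^+(q)$.

In variational problems, the objective is usually regular for the norm, and its jumps come from weak convergence. Each jump is then nearly repeated at nearby points, and the exceptions disappear.

**Theorem 5.2** *Let $X\ne\{0\}$ be the dual of a separable Banach space, with the weak\* topology $\sigma$. Let $F:X\to\mathbb R^m$ be zero-coercive and uniformly norm continuous on bounded sets. The following assertions are equivalent.*

(a) *$\mathrm{WE}(F+G,X)\neq\emptyset$ for every bounded $\sigma$-continuous $G:X\to\mathbb R^m$.*

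(b) *$\xi\circ F$ is sequentially $\sigma$-lsc for some $\xi\in P^+(q)$.*

*Proof* (b) ⇒ (a). The function $\xi\circ(F+G)$ is sequentially $\sigma$-lsc, and its sublevel sets are bounded because $\xi\ge\psi$. So it has a minimizer, which is weak efficient.

(a) ⇒ (b). The function $F$ is bounded on balls, so (C) holds for the metric (6). As $d$-continuous maps are $\sigma$-continuous, assertion (b) of Theorem 5.1 holds.

A sequence producing a jump $j\in J(x)$ lies in a colevel set, so it is bounded. Translating it by $h\in X$ and using uniform continuity, we obtain $\operatorname{dist}(j,J(x+h))\to0$ as $\|h\|\to0$. Since $\operatorname{int}P$ is open, no finite sum of jumps lies in $-\operatorname{int}P$, even when points are repeated.

Approximating coefficients by rational numbers, we see that the convex cone generated by all jumps does not meet $-\operatorname{int}P$. By separation, some $\xi\in P^+(q)$ is nonnegative on all jumps. Along a $\sigma$-convergent sequence the values of $F$ are bounded, so $\xi\circ F$ is sequentially $\sigma$-lsc. □

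*Example 5.2* Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $1<p<\infty$ and $X=W^{1,p}_0(\Omega;\mathbb R^N)$. Consider $F(u):=\int_\Omega f(\nabla u)\,dx$, where $f:\mathbb R^{N\times n}\to\mathbb R^m$ satisfies, for some $\alpha,L>0$,
$$(\alpha|A|^p-L)\,q\le f(A),\qquad|f(A)-f(B)|\le L(1+|A|+|B|)^{p-1}|A-B|.$$
Theorem 5.2 applies. Under these growth conditions, $\xi\circ F$ is sequentially weakly lsc if and only if $\xi\circ f$ is quasiconvex in the sense of Morrey (see [24, Chapter 8]). Hence weak efficient solutions exist under all bounded weakly continuous perturbations if and only if $\xi\circ f$ is Morrey quasiconvex for some $\xi\in P^+(q)$.

## 6 Conclusions

Under assumption (B), the direct method combined with Gerstewitz scalarization accounts for every case in which weak efficient solutions persist under small continuous perturbations along $q$. It also gives the exact radius of solvability. Level and colevel sets are two extreme instances of the sets $F^{-1}(rq+D)$, and the intermediate ones are needed. In finite dimensional image spaces, the polyhedral cones are exactly those for which local boundedness alone yields the formula.

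Under assumption (C), persistence under all bounded continuous vector perturbations is decided by sums of jumps at distinct points. For the regular objectives of Theorem 5.2, this reduces to lower semicontinuity of one linear scalarization.

Our results do not describe solvable problems of radius zero, and the converse uses metrizability of the decision space. We also leave open the corresponding characterization for efficient solutions, where domination is no longer an open condition.

## References

1. Deng, S.: Characterizations of the nonemptiness and compactness of solution sets in convex vector optimization. J. Optim. Theory Appl. **96**, 123–131 (1998)
2. Flores-Bazán, F., Vera, C.: Characterization of the nonemptiness and compactness of solution sets in convex and nonconvex vector optimization. J. Optim. Theory Appl. **130**, 185–207 (2006)
3. Gutiérrez, C., López, R., Novo, V.: Existence and boundedness of solutions in infinite-dimensional vector optimization problems. J. Optim. Theory Appl. **162**, 515–547 (2014)
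4. Kim, D.S., Mordukhovich, B.S., Pham, T.S., Tuyen, N.V.: Existence of efficient and properly efficient solutions to problems of constrained vector optimization. arXiv:1805.00298 (2018)
5. Liu, D., Li, J., Mastroeni, G.: Existence of weak Pareto efficient solutions of a vector optimization problem under a closed constraint set. arXiv:2408.04352 (2024)
6. Gutiérrez, C., López, R.: On the existence of weak efficient solutions of nonconvex vector optimization problems. J. Optim. Theory Appl. **185**, 880–902 (2020)
7. Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. **67**, 297–320 (1990)
8. Ito, K., Kunisch, K.: A note on the existence of nonsmooth nonconvex optimization problems. J. Optim. Theory Appl. **163**, 697–706 (2014)
9. Weidner, P.: Minimizers of Gerstewitz functionals. arXiv:1704.08632 (2017)
10. Fakhar, F., Hajisharifi, H.R., Soltani, Z.: Existence of weak efficient solutions of set-valued optimization problems. arXiv:2311.07927 (2023)
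11. Nghi, T.V., Kien, L.N., Tuyen, N.V.: On the existence and the stability of solutions in nonsmooth vector optimization. arXiv:2502.17974 (2025)
12. Tian, G., Zhou, J.: Transfer continuities, generalizations of the Weierstrass and maximum theorems: a full characterization. J. Math. Econom. **24**, 281–303 (1995)
13. Pérez-Aros, P., Thibault, L.: Weak compactness of sublevel sets in complete locally convex spaces. arXiv:1801.07378 (2018)
14. Ball, J.M., Murat, F.: $W^{1,p}$-quasiconvexity and variational problems for multiple integrals. J. Funct. Anal. **58**, 225–253 (1984)
15. Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Amer. Math. Soc. **355**, 493–517 (2003)
16. Rockafellar, R.T.: Characterization of the subdifferentials of convex functions. Pacific J. Math. **17**, 497–510 (1966)
17. Afriat, S.N.: The construction of utility functions from expenditure data. Internat. Econom. Rev. **8**, 67–77 (1967)
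18. Castellani, M., Giuli, M.: Ekeland's principle for cyclically antimonotone equilibrium problems. Nonlinear Anal. Real World Appl. **32**, 213–228 (2016)
19. Bouyer, P., Fahrenberg, U., Larsen, K.G., Markey, N., Srba, J.: Infinite runs in weighted timed automata with energy constraints. In: Formal Modeling and Analysis of Timed Systems, *Lecture Notes in Comput. Sci.*, vol. 5215, pp. 33–47. Springer, Berlin (2008)
20. Göpfert, A., Riahi, H., Tammer, C., Zălinescu, C.: Variational Methods in Partially Ordered Spaces. Springer, New York (2003)
21. Rubinov, A.M., Singer, I.: Topical and sub-topical functions, downward sets and abstract convexity. Optimization **50**, 307–351 (2001)
22. Klee, V.: Some characterizations of convex polyhedra. Acta Math. **102**, 79–107 (1959)
23. Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica **37**, 25–38 (1969)
24. Dacorogna, B.: Direct Methods in the Calculus of Variations, 2nd edn. Springer, New York (2008)
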